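# A Short Proof of the Convergence of Adam under Non-Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani, Sun and Babanezhad (2026) give convergence rates for deterministic, diagonal Adam when the Hessian is bounded by an affine function of the loss and the gradient satisfies a Łojasiewicz inequality with exponent $\tau$. We prove their theorem from two short lemmas. The first is an algebraic comparison between the Adam direction and a sign vector. The second applies Grönwall's inequality along the polygonal path through the iterates. Together they give one differential inequality for the loss, whose integral covers every regime of the theorem. The argument needs no descent lemma, non-smooth calculus or division into phases. It also improves the high-accuracy complexity from $O(\epsilon^{-\max\{2\tau,\,4\tau-1\}})$ to $O(\epsilon^{-\tau})$, with an extra logarithm when $\tau=1$.

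## 1. Introduction

A growing literature replaces the global bound on the Hessian by one that varies with the point. Zhang et al. (2020) let the bound grow with the gradient norm, while Vaswani and Babanezhad (2025) and Alimisis et al. (2025) let it grow with the loss. Vaswani, Sun and Babanezhad (2026), henceforth VSB, combine the second condition with gradient domination. Their main result (Theorem 4) is a dimension-free rate for Adam (Kingma and Ba, 2015). It contains their rate for RMSProp (Theorem 3) as the case without momentum.

Their proof, the only one we know of, rests on fourteen lemmas. It first develops a theory of the function class, including a comparison with hyperbolic functions, a descent lemma, and a multiplicative bound on gradient norms obtained through Clarke subdifferentials. It then treats the momentum and the preconditioner separately, and solves a different recursion in each of two phases. Our proof builds instead on the view of Adam as approximate sign descent, which Zhang et al. (2024) and Fan and Szepesvári (2026) made quantitative for linear classification. App. A discusses this and the other ideas we borrow. We make three contributions.

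**Contribution 1:** In Sec. 3, we lower-bound the inner product of the Adam direction with an *arbitrary* vector. The bound holds from the first iteration, and one error term accounts for both moment estimates. Taking the vector to be the gradient at a point between two iterates bounds the derivative of the loss directly, so there is no Taylor remainder to estimate.

**Contribution 2:** In Sec. 4, we integrate this bound. One step-size condition and one iteration count yield all cases of the theorem of VSB. The complete proof is in Apps. B and C and invokes nothing beyond calculus.

**Contribution 3:** In Sec. 4.1, we show that the same formula gives faster rates at high accuracy. The proof also applies unchanged to bias-corrected Adam and to normalized steepest descent.

## 2. Problem Formulation

We minimize $f:\mathbb R^D\to\mathbb R$, where $\inf f=0$, under the hypotheses of VSB's Theorem 4.

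**Assumption 1.** $f$ is non-negative and twice differentiable.

**Assumption 2** ($(H_0,H_1)$-NS). There are $H_0\ge0$ and $H_1>0$ such that $\|\nabla^2f(\theta)\|_{\infty\to1}\le H_0+H_1f(\theta)$ for all $\theta$. Here $\|A\|_{\infty\to1}:=\max_{\|x\|_\infty\le1}\|Ax\|_1$.

**Assumption 3** (NL). There are $\mu>0$ and $\tau\in(0,1]$ such that $\|\nabla f(\theta)\|_1\ge\mu f(\theta)^\tau$ for all $\theta$.

These are the norms in which VSB analyze Adam. If the assumptions hold for another dual pair $(p,q)$, they hold for $(\infty,1)$ with the same $\mu$ and with $H_0,H_1$ multiplied by $D^{2/p}$.

Fix $0\le\beta_1\le\beta_2<1$ and $\eta>0$, and write $g_t:=\nabla f(\theta_t)$. With coordinate-wise operations and the conventions $0/0:=0$ and $0^0:=1$, Adam is
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$
$$
d_t=\frac{m_t}{\sqrt{v_t}},\qquad \theta_{t+1}=\theta_t-\eta\,d_t. \tag{1}
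$$
We take $v_0=0$. We allow both $m_0=g_1$ and $m_0=0$, since VSB specify the former and write the unrolled sum for the latter. RMSProp is the case $\beta_1=0$. As in VSB's proof, no offset $\delta$ is added to $\sqrt{v_t}$ (see Remark 1).

The following constants depend only on $\beta_1$ and $\beta_2$:
$$
\alpha:=1-\beta_1,\qquad \rho:=\sqrt{\beta_2},\qquad B:=\frac1{\sqrt{1-\beta_2}},\qquad \kappa:=\frac{\alpha^2(1-\rho)^2}{16B^2}.
$$
We put $f_1:=f(\theta_1)$ and consider targets $0<\epsilon<f_1$, since larger targets need no iterations. The notation $O(\cdot)$ hides only $H_0,H_1,\mu,\tau,\beta_1,\beta_2$ and $f_1$.

## 3. Properties of the Adam Update

This section states the two facts that the analysis uses. Both are proved in App. B. The first holds for any sequence $g_1,g_2,\dots$ and does not involve $f$.

**Lemma 1.** For every $t\ge1$ and every $x\in\mathbb R^D$, we have $\|d_t\|_\infty\le B$ and
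$$
\langle x,d_t\rangle\ \ge\ \alpha\|x\|_1-\frac{4B}{\alpha}\sum_{j=0}^{t-1}\rho^j\,\|g_{t-j}-x\|_1 .
$$

Thus, if the recent gradients are close to $x$, then $d_t$ correlates with $x$ as well as $\operatorname{sign}(x)$ does, up to a constant factor.

To use this, join the iterates by line segments. For real $s\ge1$ and $t=\lfloor s\rfloor$, set
$$
\theta(s):=\theta_t-(s-t)\,\eta\,d_t,\qquad F(s):=f(\theta(s)),\qquad G(s):=\nabla f(\theta(s)).
$$
This path passes through the actual iterates, so no small step-size limit is involved. The function $F$ is continuous and piecewise $C^1$. Throughout, $F'$ denotes its right derivative,
$$
F'(s)=-\eta\,\langle G(s),d_{\lfloor s\rfloor}\rangle. \tag{2}
$$

**Lemma 2.** Under Assumption 1, fix $s\ge1$ and $M>0$ with $\eta M\le\kappa$. Suppose that
$$
\|\nabla^2f(\theta(r))\|_{\infty\to1}\le M\max\{\|G(r)\|_1,\|G(s)\|_1\}\quad\text{for all } r\in[1,s]. \tag{3}
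$$
Then $F'(s)\le-\frac{\alpha\eta}{2}\|G(s)\|_1$.

## 4. Convergence of RMSProp & Adam

**Theorem 1.** Under Assumptions 1–3, the update (1) satisfies $f(\theta_{T+1})\le\epsilon$ whenever
$$
\eta\le\frac{\kappa\,\mu}{H_0\,\epsilon^{-\tau}+H_1f_1^{1-\tau}}\qquad\text{and}\qquad T\ge\frac{2}{\alpha\mu\eta}\int_\epsilon^{f_1}\frac{du}{u^\tau}.
$$

The guarantee applies to every such $T$, so the loss stays below $\epsilon$ from then on.

**Proof Sketch:** For loss values $u\in[\epsilon,f_1]$, the curvature bound $H_0+H_1u$ is at most $M$ times the gradient bound $\mu u^\tau$, where $M=(H_0\epsilon^{-\tau}+H_1f_1^{1-\tau})/\mu$. This verifies (3) whenever $F(s)\ge\epsilon$ and the loss has not yet exceeded $f_1$. Lemma 2 then gives $F'\le-\frac{\alpha\mu\eta}{2}F^\tau$. Hence the loss never exceeds $f_1$, and separating variables bounds the time needed to reach $\epsilon$. App. C gives the full proof.

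Substituting particular step-sizes gives Theorem 4 of VSB and, for $\beta_1=0$, their Theorem 3.

**Corollary 1** (VSB). Under Assumptions 1–3, the update (1) attains $f(\theta_{T+1})\le\epsilon$ as follows.

- If $\epsilon>H_0/H_1$, a step-size $\eta=\Theta(1)$ that is independent of $\epsilon$ and $T=O(\ln(1/\epsilon))$ suffice.
- Otherwise, $\eta=\Theta(\epsilon^{2\tau})$ suffices, with $T=O(\epsilon^{-2\tau})$ for $\tau\le\frac12$ and $T=O(\epsilon^{-(4\tau-1)})$ for $\tau>\frac12$.

**Remark 1.** Suppose the denominator in (1) is replaced by $\sqrt{v_t}+\delta$. Theorem 1 remains true, with the bound on $T$ doubled, for $0\le\delta\le\alpha\mu\epsilon^\tau/(4D)$. Some restriction is necessary, because the linear rate in Corollary 1 fails for fixed $\delta>0$. App. D proves both statements.

### 4.1. Implications

*Implication 1 (faster rates).* Theorem 1 permits $\eta=\Theta(\epsilon^\tau)$. This gives $T=O(\epsilon^{-\tau})$ for $\tau<1$ and $T=O(\epsilon^{-1}\ln(1/\epsilon))$ for $\tau=1$. Under the Polyak–Łojasiewicz condition ($\tau=\frac12$), the complexity improves from $O(1/\epsilon)$ to $O(1/\sqrt\epsilon)$.

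*Implication 2 (the case $H_0=0$).* The step-size in VSB's proof is bounded by a multiple of $(H_0/H_1)^\tau$, which vanishes at $H_0=0$. Theorem 1 covers this case directly. For $H_0=0$ and $\tau=1$, as for the exponential loss on separable data, the step-size $\eta=\kappa\mu/H_1$ reaches accuracy $\epsilon$ within $\lceil\frac{2H_1}{\alpha\kappa\mu^2}\ln\frac{f_1}{\epsilon}\rceil$ iterations.

*Implication 3 (bias correction).* The proof uses the averaging weights only through the inequalities (4) in App. B. These still hold when $m_0=0$ and the two moments are divided by $1-\beta_1^t$ and $1-\beta_2^t$. Theorem 1 therefore holds for bias-corrected Adam with the same constants.

*Implication 4 (steepest descent).* For dual exponents $(p,q)$, let $d_t$ maximize $\langle g_t,d\rangle$ over $\|d\|_p\le1$. Then
$$
\langle x,d_t\rangle\ge\|g_t\|_q-\|g_t-x\|_q\ge\|x\|_q-2\|g_t-x\|_q .
$$
So the conclusion of Lemma 1 holds in these norms with $\alpha=B=1$ and $\rho=0$. The rest of the proof does not depend on the choice of dual norms. Hence, under the $(p,q)$ versions of the assumptions, Theorem 1 holds for normalized steepest descent with $\alpha=1$ and $\kappa=1/16$.

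## 5. Conclusion

Between the target loss and the initial loss, non-uniform smoothness and gradient domination bound the curvature by a multiple of the gradient norm. For a suitable step-size, the gradients that Adam remembers are then close to the current one, and Adam decreases the loss at the rate of sign descent up to a constant factor. This proves the theorem of VSB and sharpens its sublinear rates. We have not optimized the dependence on $\beta_1$ and $\beta_2$, and, like VSB, we treat only exact gradients.

# Appendix

## A. Related Work

The ideas we draw on fall into two groups.

- **Convergence under non-uniform smoothness.** The setting and Corollary 1 are due to VSB. The Cauchy–Schwarz bound on $\|d_t\|_\infty$ is standard and appears in their proof. They also observe that for $\tau=1$ the two assumptions bound the Hessian in terms of the gradient norm, and they use this in their lower bound. Condition (3) is a version of that observation which works for every $\tau$ along the path. Grönwall's inequality was used to control gradient growth by Zhang et al. (2020). Li et al. (2023) confine the trajectory of Adam by a contradiction at a first exit time, as we do.

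- **Adam as sign descent.** This viewpoint appears in Balles and Hennig (2018) and Bernstein et al. (2018), and Peng et al. (2025) use it for stochastic stationarity bounds. Closest to Lemma 1 are Zhang et al. (2024) and Fan and Szepesvári (2026). For separable linear classification, they show that $m_t$ and $\sqrt{v_t}$ track $g_t$ and $|g_t|$ after a burn-in period, and they insert this into a Taylor expansion of the loss. Series like the one in our proof of Lemma 2 also appear there. Those results concern particular classification losses and do not give Corollary 1.

**Other ideas:** Integrating a differential inequality for the loss is the classical way to use a Łojasiewicz condition for gradient flow. What we add is the form of Lemma 1, valid for every test vector and without burn-in, and its combination with (3). Together they let the gradient-flow argument run on the discrete trajectory of Adam itself.

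## B. Properties of the Adam Update

**Proof of Lemma 1.** It suffices to treat one coordinate and then sum, so let all quantities be scalars. Unrolling (1) gives
$$
m_t=\sum_{j=0}^{t-1}w_j\,g_{t-j},\qquad v_t=\sum_{j=0}^{t-1}c_j\,g_{t-j}^2 .
$$
Here $c_j=(1-\beta_2)\beta_2^j$ and $w_j=(1-\beta_1)\beta_1^j$, except that $w_{t-1}=\beta_1^{t-1}$ when $m_0=g_1$. Put $w:=\sum_jw_j$. In either case $0\le w_j\le\beta_1^j\le\beta_2^j$, and so
$$
w_j\le\min\{\rho^j,B^2c_j\},\qquad \alpha\le w\le1,\qquad c_j\le\rho^{2j},\qquad \sum_jc_j\le1. \tag{4}
$$
By Cauchy–Schwarz, $m_t^2\le w\sum_jw_jg_{t-j}^2\le B^2v_t$. Hence $|d_t|\le B$ and $m_t=\sqrt{v_t}\,d_t$, including when $v_t=0$.

Let $E:=\sum_j\rho^j|g_{t-j}-x|$. By (4) and the triangle inequality, in $\mathbb R$ and in the $c$-weighted Euclidean norm respectively,
$$
|m_t-wx|\le E,\qquad \sqrt{v_t}\le|x|+\Big(\sum_jc_j(g_{t-j}-x)^2\Big)^{1/2}\le|x|+E .
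$$
Expanding $\sqrt{v_t}\,(|d_t|-w)^2\ge0$ gives $m_td_t\ge2w|m_t|-w^2\sqrt{v_t}$. Therefore
$$
w\,x\,d_t\ \ge\ m_td_t-BE\ \ge\ 2w(w|x|-E)-w^2(|x|+E)-BE\ \ge\ w^2|x|-4BE,
$$
where the last step uses $w\le1\le B$. Divide by $w$ and use $w\ge\alpha$. ∎

**Proof of Lemma 2.** Put $h:=\eta BM$, so that
$$
h\le\frac{\alpha^2(1-\rho)^2}{16B}\le\frac{1-\rho}{2}.
$$
For $r\in[1,s]$, let $U(r):=\|G(s)\|_1+\|G(r)-G(s)\|_1$. This function is continuous and is at least the maximum in (3). By Lemma 1, the path has $\ell_\infty$-speed at most $\eta B$. So (3) gives $\|G'(r)\|_1\le hU(r)$ at non-integer $r$, and hence
$$
U(r)\le V(r):=\|G(s)\|_1+h\int_r^sU(z)\,dz .
$$
Now apply Grönwall's argument. Since $V'=-hU\ge-hV$, the function $e^{hr}V(r)$ is non-decreasing. Thus $U(r)\le e^{h(s-r)}\|G(s)\|_1$, that is,
$$
\|G(r)-G(s)\|_1\le\big(e^{h(s-r)}-1\big)\|G(s)\|_1 .
$$
Let $t=\lfloor s\rfloor$ and take $r=t-j$, so that $G(r)=g_{t-j}$ and $s-r\le j+1$. Using $e^h\le(1-h)^{-1}$,
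$$
\sum_{j\ge0}\rho^j\big(e^{h(j+1)}-1\big)\le\frac1{1-\rho-h}-\frac1{1-\rho}\le\frac{2h}{(1-\rho)^2}\le\frac{\alpha^2}{8B}.
$$
Lemma 1 with $x=G(s)$ now gives
$$
\langle G(s),d_t\rangle\ge\Big(\alpha-\frac{4B}{\alpha}\cdot\frac{\alpha^2}{8B}\Big)\|G(s)\|_1=\frac\alpha2\|G(s)\|_1 .
$$
The claim follows from (2). ∎

## C. Convergence of RMSProp & Adam

**Proof of Theorem 1.** Let $M:=(H_0\epsilon^{-\tau}+H_1f_1^{1-\tau})/\mu$, so that $\eta M\le\kappa$. Define
$$
S:=\sup\{s\ge1:\ F\le f_1\text{ on }[1,s]\}.
$$
Consider a finite $s\in[1,S]$ with $F(s)\ge\epsilon$. For $r\in[1,s]$, the number $u:=\max\{F(r),F(s)\}$ lies in $[\epsilon,f_1]$. By Assumption 2, the definition of $M$, and Assumption 3 in turn,
$$
\|\nabla^2f(\theta(r))\|_{\infty\to1}\le H_0+H_1u\le M\mu u^\tau\le M\max\{\|G(r)\|_1,\|G(s)\|_1\}.
$$
Lemma 2 and Assumption 3 therefore give
$$
F'(s)\le-\frac{\alpha\mu\eta}{2}\,F(s)^\tau<0. \tag{5}
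$$
If $S$ were finite, continuity would force $F(S)=f_1$. Then (5) at $s=S$ would keep $F$ below $f_1$ on an interval to the right of $S$, a contradiction. So $S=\infty$, and (5) holds whenever $F(s)\ge\epsilon$.

Suppose that $F(T+1)>\epsilon$. Then $F>\epsilon$ on all of $[1,T+1]$. Otherwise, by (5), $F$ would decrease from the last time in this interval at which $F\le\epsilon$, and could not end above $\epsilon$. We may thus integrate (5) over the whole interval:
$$
\frac{\alpha\mu\eta}{2}\,T\ \le\ -\int_1^{T+1}\frac{F'(s)}{F(s)^\tau}\,ds\ =\ \int_{F(T+1)}^{f_1}\frac{du}{u^\tau}\ <\ \int_\epsilon^{f_1}\frac{du}{u^\tau}.
$$
This contradicts the hypothesis on $T$. Hence $f(\theta_{T+1})=F(T+1)\le\epsilon$. ∎

**Proof of Corollary 1.** The integral in Theorem 1 is at most $f_1^{1-\tau}\ln(f_1/\epsilon)$. For $\tau<1$, it is also at most $f_1^{1-\tau}/(1-\tau)$.

If $\epsilon>H_0/H_1$, then $H_0\epsilon^{-\tau}\le H_1\epsilon^{1-\tau}\le H_1f_1^{1-\tau}$. So we may take
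$$
\eta=\frac{\kappa\mu}{2H_1f_1^{1-\tau}},\qquad T=\Big\lceil\frac{4H_1f_1^{2-2\tau}}{\alpha\kappa\mu^2}\,\ln\frac{f_1}{\epsilon}\Big\rceil .
$$

For any $\epsilon<f_1$, we have $H_0\epsilon^{-\tau}+H_1f_1^{1-\tau}\le(H_0+H_1f_1)\,\epsilon^{-\tau}$. So for $k\in\{\tau,2\tau\}$ we may take
$$
\eta=\frac{\kappa\mu f_1^\tau}{H_0+H_1f_1}\Big(\frac{\epsilon}{f_1}\Big)^k,\qquad
T=\begin{cases}O(\epsilon^{-k}),&\tau<1,\\[2pt] O(\epsilon^{-k}\ln(1/\epsilon)),&\tau=1.\end{cases}
$$
The choice $k=2\tau$ proves the second case, because $2\tau<4\tau-1$ when $\tau>\frac12$. The choice $k=\tau$ gives Implication 1. ∎

## D. Handling a Positive Offset

This appendix proves Remark 1 and is not used elsewhere.

**Small offsets.** In the proof of Lemma 1, we still have $|d_t|\le B$, and now $m_t=(\sqrt{v_t}+\delta)d_t$ with $\sqrt{v_t}+\delta\le|x|+E+\delta$. The lower bound on $\langle x,d_t\rangle$ therefore loses at most $D\delta$, and Lemma 2 becomes
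$$
F'(s)\le-\eta\Big(\frac\alpha2\|G(s)\|_1-D\delta\Big).
$$
If $F(s)\ge\epsilon$ and $\delta\le\alpha\mu\epsilon^\tau/(4D)$, then $D\delta\le\frac\alpha4\|G(s)\|_1$. So (5) holds with $4$ in place of $2$, and the rest of the proof is unchanged.

**Fixed offsets.** Let $\delta>0$, $f(\theta)=e^{-\theta}$ and $\theta_1=0$. The assumptions hold with $H_0=0$ and $H_1=\mu=\tau=1$. The iterates increase, so $|g_t|$ decreases and $|m_t|\le1$. It follows that $|m_t|\le\beta_1^{t-k+1}+e^{-\theta_k}$ for $t\ge k$.

Suppose that $\theta_{T+1}\ge\ln T$, and let $k$ be the first index with $\theta_k\ge\ln T$. Step $t$ has length at most $\eta|m_t|/\delta$. Hence $\theta_k\le\ln T+\eta/\delta$, and
$$
\theta_{T+1}\le\theta_k+\frac\eta\delta\sum_{t=k}^T\Big(\beta_1^{t-k+1}+\frac1T\Big)\le\ln T+\frac\eta\delta\Big(2+\frac1\alpha\Big).
$$
The final bound also holds if $\theta_{T+1}<\ln T$. Thus $f(\theta_{T+1})=\Omega(1/T)$ for fixed $\delta>0$ and $\eta=O(1)$, which rules out a linear rate. ∎
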